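# Extrapolation of conditional extreme quantiles for almost all sample sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far beyond the sample a conditional quantile can be estimated when the tails are heavy, depend on the covariate in a Lipschitz way, and have a continuous, ultimately monotone auxiliary function with no prescribed rate of decay. Let $\beta_n$ be the exceedance probability, with $n\beta_n$ nonincreasing, and let $\varphi_x$ be the small ball probability of the covariate, supposed known. A single estimator can be consistent under every such law, along a law-dependent set of sample sizes of logarithmic density one, if and only if
$$
\log\frac1{n\beta_n}=O\big(\sqrt{\log n}\big)\qquad\text{and}\qquad \lim_{h\to0}\int_{h^2}^{h}r\log^2\varphi_x(r)\,dr=0 .
$$
Rates of convergence are obtained in the same sense. If $\varphi_x$ is bounded below by a power, the best rate at $\beta_n=1/n$ is $(\log\log n)^2/\log n$, and the kernel Weissman estimator attains it.

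## 1. Introduction

Consider an independent sample $(X_1,Y_1),\dots,(X_n,Y_n)$ from a pair $(X,Y)$, where $Y$ is real and $X$ lives in a metric space $(E,d)$. The quantity of interest is the level $q(\beta_n|x)$ exceeded with probability $\beta_n$ given $X=x$, for $\beta_n$ of order $1/n$ or smaller.

A Weissman type estimator (Weissman, 1978) is proposed for this problem in (Gardes and Girard, 2011), with $\beta_n$ allowed to vanish arbitrarily fast. In their model, the departure from a Pareto tail is measured by a function $\varepsilon$ whose modulus decreases to zero at an unspecified speed. The extended version (Gardes and Girard, 2012) adds a bias condition which ties the tuning parameters to $\varepsilon$. Similar conditions appear in later work, see (Daouia *et al.*, 2013) or (Gardes and Stupfler, 2019). Since $\varepsilon$ is unknown, these results do not tell which orders $\beta_n$ the model itself allows one to reach.

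The available optimality theory does not answer this question either. The lower bounds of (Hall and Welsh, 1984), (Drees, 2001) and (Novak, 2014) concern classes with a prescribed second-order envelope, and their least favourable laws change with $n$. The oracle bounds of (Grama and Spokoiny, 2008) and (Boucheron and Thomas, 2015) are expressed through the unknown bias. The closest work is (Albert *et al.*, 2020), which finds the range of validity of given deterministic extrapolation formulas under additional regular variation assumptions. Polynomially small orders are reached in (de Valk, 2016), with a differently normalized error. We refer to (Mas, 2012) for lower bounds in functional mean regression.

We show that the question has an exact answer once a set of sample sizes of logarithmic density zero is discarded. Monotonicity of $\varepsilon$ then replaces the bias condition in the Gaussian limit of the Weissman estimator. It permits consistent extrapolation down to $n^{-1}\exp(-C\sqrt{\log n})$ for every $C$, provided the small ball probability passes the integral test above. No estimator goes further under all laws of the model. If the test fails, no estimator reaches even $1/n$ under all of them. To our knowledge, neither threshold was known. Averaging over sample sizes has a precedent in the forecasting of ergodic processes (Bailey, 1976).

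## 2. Notations and assumptions

The law of $X$ and the point $x$ are fixed, and $\varphi_x(h)=\mathbb P(d(x,X)\le h)$ is positive for all $h>0$. The conditional survival function (csf) $\bar F(y|z)=\mathbb P(Y>y|X=z)$ is subject to two conditions.

**(A1):** For all $z\in E$ and $y\ge1$,
$$
\bar F(y|z)=c(z)\exp\Big\{-\int_1^y\Big(\frac1{\gamma(z)}-\varepsilon(u|z)\Big)\frac{du}u\Big\},
$$
where $c,\gamma>0$, the function $\varepsilon(.|z)$ is continuous, and $|\varepsilon(.|z)|$ is ultimately nonincreasing with limit $0$.

**(A2):** For some $\kappa$, all $z,z'\in E$ and all $u\ge1$,
$$
|\log c(z)-\log c(z')|+|1/\gamma(z)-1/\gamma(z')|+|\varepsilon(u|z)-\varepsilon(u|z')|\le\kappa\, d(z,z').
$$

These are the assumptions of (Gardes and Girard, 2011), with two small changes. Continuity is asked of $\varepsilon$ rather than $|\varepsilon|$, so that $\varepsilon(.|z)$ is ultimately monotone. Also, (A2) is imposed from $u=1$ rather than from some $u_0$, since otherwise $\bar F(u_0|.)$ need not be continuous. None of $c,\gamma,\varepsilon,\kappa$ is known.

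Their estimator is built as follows. Let $\hat q_n(.|x)$ be the generalized inverse of
$$
y\mapsto\sum_{i=1}^nK(d(x,X_i)/h)\,Q((Y_i-y)/\lambda)\Big/\sum_{i=1}^nK(d(x,X_i)/h),
$$
where $h=h_n\to0$ and $\lambda=\lambda_n$ are nonrandom, and the kernels satisfy:

**(A3):** $K$ has support $[0,1]$, on which it lies between two positive constants, and $Q$ is the distribution function of a density with support $[-1,1]$.

Given $1=\tau_1>\dots>\tau_J>0$ with $J\ge2$, the kernel Hill and Weissman estimators are
$$
\hat\gamma_n^{\rm H}=\frac{\sum_j\log\{\hat q_n(\tau_j\alpha_n|x)/\hat q_n(\alpha_n|x)\}}{\sum_j\log(1/\tau_j)},\qquad
\hat q_n^{\rm W}=\hat q_n(\alpha_n|x)\,(\alpha_n/\beta_n)^{\hat\gamma_n^{\rm H}} .
$$
Put $\sigma_n=(n\alpha_n\mu_1^2/\mu_2)^{-1/2}$, where $\mu_k=\mathbb E K^k(d(x,X)/h)$.

A set $\mathcal N$ of integers has logarithmic density one if $\sum_{n\le m,\,n\notin\mathcal N}1/n=o(\log m)$. A convergence holds *for almost all $n$* if it holds along such a nonrandom set. The last two assumptions concern the order $\beta_n$ and the target accuracy $w(\log n)$.

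**(A4):** $n\beta_n$ is nonincreasing.

**(A5):** For large $t$, $w(t)\in(0,1]$ is nonincreasing and $D(t)=\sqrt{t\,w(t)}$ is nondecreasing.

The rate $w$ is called *attainable* if there is an estimator $\tilde q_n$ such that, for every csf satisfying (A1) and (A2),
$$
\tilde q_n/q(\beta_n|x)-1=o_P(w(\log n))\quad\text{for almost all } n .
$$
The estimator may depend on $w$, $(\beta_n)$ and the law of $X$. The exceptional set may depend on the csf. The case $w\equiv1$ is consistency. Finally, let
$$
\ell_n=\log\frac{\log n}{n\beta_n},\qquad H(s)=\min\{h\ge0:\varphi_x(h)\ge e^{-s}\},\qquad S_M^2(t)=\int_{MD(t)}^t sH^2(s)\,ds .
$$

## 3. Main results

We begin with the Weissman estimator itself.

**Theorem 1.** *Suppose (A1)–(A3) hold. There is a set $\mathcal N$ of logarithmic density one, depending only on $\bar F(.|x)$, with the following property. Let $\alpha_n\to0$, $\beta_n/\alpha_n\to0$, $\sigma_n\to0$ and $\sigma_n^{-1}(\lambda/q(\alpha_n|x)+h|\log\alpha_n|)\to0$. If*
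$$
\sigma_n^{-1}\big(|\log(n\alpha_n)|+|\log(n\beta_n)|\big)=O(\log n),\tag{1}
$$
*then, along $\mathcal N$,*
$$
\frac{\sigma_n^{-1}}{\log(\alpha_n/\beta_n)}\log\frac{\hat q_n^{\rm W}}{q(\beta_n|x)}
$$
*has a centered Gaussian limit with variance*
$$
\gamma^2(x)\Big(\sum_{j=1}^J\frac{2(J-j)+1}{\tau_j}-J^2\Big)\Big/\Big(\sum_{j=1}^J\log\tau_j\Big)^2 .
$$

Condition (1) involves nothing unknown. It replaces the requirement $\sigma_n^{-1}\varepsilon(q(\alpha_n|x)|x)\to0$ of (Gardes and Girard, 2012, Corollary 1). The Hill estimator may be badly biased for $\gamma(x)$ here. What matters is that it estimates the local slope of the log-quantile function. This slope is monotone and bounded, hence nearly constant around most levels.

The next result applies to all estimators.

**Theorem 2.** *Suppose (A4) and (A5) hold. If $w$ is attainable, then*
$$
\ell_n^2/\log n=O(w(\log n)),\tag{2}
$$
$$
\lim_{M\to\infty}\limsup_{t\to\infty}S_M(t)/w(t)=0.\tag{3}
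$$

The proof of (2) only uses laws under which $Y$ is independent of $X$. Given (2), the proof of (3) only uses laws with $c\equiv1$ and a known constant tail-index.

Under (A4), Theorem 1 yields consistency only if $h\log n\to0$ and $\log\varphi_x(h)=o(\sqrt{\log n})$. To match Theorem 2 for every design, we start from a larger ball and correct its bias with a sequence of smaller ones.

Let $N$ be the power of two such that $N\le\log n<2N$, and let $M$ be a constant. Define
$$
D_j=2^{j+1}MD(N),\qquad h_j=H(D_j),\qquad j=0,\dots,m,
$$
where $m$ is the largest integer with $D_m\le N/32$. Let $e^{-\hat\Lambda_h(t)}$ be the proportion of responses above $e^t$ among the observations with $d(x,X_i)\le h$. Take $\alpha_n=e^{3D_0}/n$. Let $\hat t$ and $\hat t'$ be the first $t\geq 0$ at which $\hat\Lambda_{h_0}(t)$ reaches $\log(1/\alpha_n)$ and $\log(1/\alpha_n)+1$ respectively.

Put $\hat\gamma=\hat t'-\hat t$, let $\hat g$ be the integer power of two in $[\hat\gamma,2\hat\gamma)$, and let $\hat G_j=\hat\Lambda_{h_{j-1}}-\hat\Lambda_{h_j}$. The corrected estimator is
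$$
\hat q_n^{\rm C}=e^{\hat t}\big(\alpha_ne^{\hat\Delta}/\beta_n\big)^{\hat\gamma},\qquad
\hat\Delta=\sum_{j=1}^m\big\{2\hat G_j(\hat t-3\hat gD_j)-\hat G_j(\hat t-6\hat gD_j)\big\},
$$
with $\hat q_n^{\rm C}=1$ if a term is undefined. Each difference between two consecutive balls is thus extrapolated linearly, from levels where both balls contain data.

**Theorem 3.** *Suppose (A4), (A5) and (2) hold, and $S_{M_0}(t)=o(w(t))$ for some $M_0$. Then $\hat q_n^{\rm C}$ attains the rate $w$ for every large enough $M$. The choice of $M$ does not depend on the csf.*

If $w$ satisfies (2) and (3), then Theorem 3 applies to every $\tilde w$ satisfying (A5) with $\tilde w/w\to\infty$. The two theorems therefore match up to an arbitrarily slowly diverging factor, whatever the design. For consistency, they match exactly.

**Corollary 1.** *Under (A4), the rate $w\equiv1$ is attainable if and only if*
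$$
\log\frac1{n\beta_n}=O\big(\sqrt{\log n}\big)\qquad\text{and}\qquad\lim_{h\to0}\int_{h^2}^hr\log^2\varphi_x(r)\,dr=0 .
$$

The design thus decides whether extrapolation is possible, but has no effect on its range. For instance, if $\log(1/\varphi_x(h))\asymp h^{-a}\log^{-a'}(1/h)$ with $a>0$, the integral condition holds exactly when $a<1$, or $a=1$ and $a'>1/2$.

**Corollary 2.** *Suppose (A4) and (A5) hold.*

*(i) If $\varphi_x(h)\ge h^p$ for some $p$ and all small $h$, then $w$ is attainable if and only if (2) holds. Under (A3), it is then attained by $\hat q_n^{\rm W}$ with $h=(\log n)^{-3}$, $\lambda=1$ and $\alpha_n$ such that $\sigma_n=1/\log n$.*

*(ii) Let $\log(1/\varphi_x(h))\asymp h^{-a}$ with $0<a<1$, let $\beta_n=1/n$, and put $w_a(t)=t^{-(1-a)/(1+a)}$. Then $w$ is attainable if $w/w_a\to\infty$, and only if $\liminf w/w_a>0$.*

Part (i) covers finite dimensional covariates with a continuous density that is positive at $x$. For $\beta_n=1/n$, it gives the optimal rate $(\log\log n)^2/\log n$. For functional examples, take the uniform norm and $x=0$, see (Li and Shao, 2001). Integrated Brownian motion has $a=2/3$, so the critical rate is $(\log n)^{-1/5}$. Brownian motion has $a=2$ and fails the test of Corollary 1.

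Finally, a routine variant of our construction explains the choice of framework.

**Proposition 1.** *Suppose (A4) holds and $n\beta_n\to0$.*

*(i) No estimator is consistent along all integers for every csf satisfying (A1) and (A2).*

*(ii) If monotonicity is deleted from (A1), then $w\equiv1$ is not attainable.*

## 4. Proofs

Throughout, $T=\log n$ and $\gamma=\gamma(x)$. For $t\ge0$, let
$$
\Lambda(t|z)=-\log\bar F(e^t|z),\qquad\theta(t|z)=\partial_t\Lambda(t|z)=1/\gamma(z)-\varepsilon(e^t|z).
$$
The argument $z$ is dropped when $z=x$. For large $s$, $U(s)=\log q(e^{-s}|x)$ is the inverse of $\Lambda$, and $U'=1/\theta\circ U$ is continuous and monotone with limit $\gamma$. Since $w\le1$, relative errors may be replaced by errors on $\log q$.

### 4.1. Preliminary results

For real $N\ge1$, let $B_N=\{n:N\le\log n<2N\}$ and $\langle a_n\rangle_N=N^{-1}\sum_{n\in B_N}a_n/n$. Note that $\langle1\rangle_N\to1$. The *weight* of a set of integers is the sum of their reciprocals.

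**Lemma 1.** *Let $a_n\ge0$. If $(a_n)$ is bounded and tends to $0$ for almost all $n$, then $\langle a_n\rangle_N\to0$. If $\langle a_n\rangle_N\to0$ along powers of two, then $a_n\to0$ for almost all $n$.*

**Proof.** The first claim is immediate. For the second, delete from each dyadic block the integers with $a_n>\langle a_n\rangle_N^{1/2}$. Their weight is $o(N)$ by Markov's inequality. ∎

The next lemma is the only use of monotonicity in the upper bounds. Its proof is that of the Hardy–Littlewood maximal inequality.

**Lemma 2.** *Under (A1), there is a sequence $\omega_n$, tending to $0$ along a set $\mathcal N$ of logarithmic density one, such that for large $n$,*
$$
|U'(s)-U'(T)|\le\omega_nv/T\quad\text{whenever } |s-T|\le v\text{ and }1\le v\le T/4 .
$$

**Proof.** The measure $\nu=|dU'|$ is finite on a neighbourhood of infinity. Let
$$
\omega_n=\sup_{1\le v\le T/4}(T/v)\,\nu([T-v,T+v]).
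$$
If $n\in B_N$ and $\omega_n>\eta$, then $T$ is the center of an interval $I\subset[N/2,3N]$ with $2\le|I|\le4N\nu(I)/\eta$. Among these finitely many intervals, Vitali's lemma selects disjoint ones whose triples cover all of them. The integers with logarithm in an interval of length $L\ge1$ have weight at most $2L$. Hence
$$
\langle\mathbf 1\{\omega_n>\eta\}\rangle_N\le24\,\nu([N/2,\infty))/\eta\to0 .
$$
Apply Lemma 1 to $\min(1,\omega_n)$. ∎

When $\varphi_x(h)>0$, let $\Lambda_h(t)=-\log\mathbb P(Y>e^t\,|\,d(x,X)\le h)$.

**Lemma 3.** *Suppose (A1) and (A2) hold.*

*(i) $\Lambda_h-\Lambda$ is $\kappa h$-Lipschitz on $[0,\infty)$, and its modulus at $0$ is at most $\kappa h$.*

*(ii) If $n\varphi_x(h)e^{-\Lambda_h(t^*)}\ge k\ge16$, then $\sup_{[0,t^*]}|\hat\Lambda_h-\Lambda_h|\le4k^{-1/4}$ with probability at least $1-2k^{-1/2}$.*

**Proof.** (i) If $d(x,z)\le h$, the values of $e^{\Lambda(.)-\Lambda(.|z)}$ at $t$ and $t'$ are within a factor $e^{\kappa h|t-t'|}$ of each other. Its value at $0$ is within a factor $e^{\kappa h}$ of $1$. Both properties survive averaging over the ball.

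(ii) The number of observations in the ball with $Y_i>e^t$, divided by its expectation, is a martingale in $t$ with mean one. Its variance at $t^*$ is at most $1/k$. By Doob's inequality, it stays within $k^{-1/4}$ of $1$ on $[0,t^*]$, except with probability at most $k^{-1/2}$. Chebyshev's inequality gives the same bound for the normalized number of observations in the ball. Take logarithms. ∎

The last lemma is a Littlewood–Paley type estimate. It shows that the errors made on different balls add in squares.

**Lemma 4.** *Let $\delta_j=2^j\delta$, and let $G_j$ be $L_j$-Lipschitz on $[0,A]$ for $j=1,\dots,m$, where $A\ge2\delta_m$. For an absolute constant $C$,*
$$
\int_{2\delta_m}^A\Big(\sum_{j}\{G_j(t)-2G_j(t-\delta_j)+G_j(t-2\delta_j)\}\Big)^2dt\le CA\sum_jL_j^2\delta_j^2 .
$$

**Proof.** On $[2\delta_m,A]$, the sum equals $\sum_ju_j*k_j$, where $u_j=G_j'\mathbf 1_{[0,A]}$ and $k_j=\mathbf 1_{[0,\delta_j]}-\mathbf 1_{[\delta_j,2\delta_j]}$. The Fourier transform of $k_j$ satisfies
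$$
|\mathcal Fk_j(y)|=|1-e^{-iy\delta_j}|^2/|y|\le\delta_j\min\{|y|\delta_j,\,4/(|y|\delta_j)\}.
$$
Thus $\sum_j|\mathcal Fk_j|^2/\delta_j^2\le C$. By Cauchy–Schwarz, $|\sum_j\mathcal Fu_j\,\mathcal Fk_j|^2\le C\sum_j\delta_j^2|\mathcal Fu_j|^2$. Plancherel's identity concludes the proof. ∎

### 4.2. Proofs of main results

**Proof of Theorem 1.** We use (Gardes and Girard, 2012, Theorem 2). Under (A1)–(A3) and the conditions on $\alpha_n,\sigma_n,h,\lambda$ preceding (1), it gives
$$
\log\hat q_n(\tau_j\alpha_n|x)=U(-\log(\tau_j\alpha_n))+\sigma_n\zeta_{n,j},
$$
where $(\zeta_{n,j})_j$ has a centered Gaussian limit with covariances $\gamma^2/\tau_{j\wedge j'}$. Therefore
$$
\zeta_n^*=\sum_j(\zeta_{n,j}-\zeta_{n,1})\Big/\sum_j\log(1/\tau_j)
$$
has the announced limit law. Let $v_n=1+|\log\tau_J|+|\log(n\alpha_n)|+|\log(n\beta_n)|$. All arguments of $U$ involved, including $\log(1/\beta_n)$, lie within $v_n$ of $T$. Whenever $v_n=o(T)$, Lemma 2 gives $\hat\gamma_n^{\rm H}=U'(T)+\sigma_n\zeta_n^*+O(\omega_nv_n/T)$, and then
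$$
\log\frac{\hat q_n^{\rm W}}{q(\beta_n|x)}=\sigma_n\zeta_{n,1}+\log\frac{\alpha_n}{\beta_n}\,\big\{\sigma_n\zeta_n^*+O(\omega_nv_n/T)\big\}.\tag{4}
$$
Since $n\alpha_n\ge\sigma_n^{-2}\to\infty$, condition (1) implies $v_n/T=O(\sigma_n)$. The result follows because $\omega_n\to0$ along $\mathcal N$. ∎

**Proof of Theorem 2.** As in the individual lower bounds of (Antos *et al.*, 2000), one csf is drawn at random for all sample sizes. It is indexed by a sequence $\xi$ of independent fair binary variables. Let $q_\xi$ be its quantile of order $\beta_n$ at $x$. Suppose $\tilde q_n$ attains $w$, and let $N_k\to\infty$. For $n\in B_{N_k}$, put
$$
e_n=\mathbb E_\xi\,\mathbb P_\xi\big(|\log(\tilde q_n/q_\xi)|\ge w(N_k)/4\big).
$$
Since $w(\log n)\le w(N_k)$, Lemma 1 and dominated convergence give
$$
\langle e_n\rangle_{N_k}\to0 .\tag{5}
$$

We contradict (5) by a two-point argument. Suppose the laws of $(X,Y)$ under $\xi$ and $\xi'$ are at total variation distance $\mathrm{TV}$, and
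$$
|\log(q_\xi/q_{\xi'})|\ge w(N_k)/2,\qquad n\,\mathrm{TV}\le1/2 .\tag{6}
$$
Then the two error probabilities add up to at least $1/2$. Consequently, if $\xi\mapsto\xi'$ preserves the law of $\xi$ and (6) holds with probability at least $\pi_0$, then $e_n\ge\pi_0/4$.

*Necessity of (2).* Suppose $\ell_n/D(\log n)$ is unbounded. Choose $n_k\uparrow\infty$ such that, with $N_k=\log n_k$ and $\delta_k=2^{k+2}D(N_k)$,
$$
8\delta_k\le\ell_{n_k},\qquad\delta_k\le N_k .
$$
Let $\eta_k=w(N_k)/\delta_k$ and $\rho(u)=\min(1,\max(u,0))$. For $\xi_{k,i}\in\{0,1\}$, let $\log Y\ge0$ be independent of $X$ with hazard rate
$$
\theta_\xi(t)=1+\sum_{k\ge1}\eta_k\sum_{0\le i\le5N_k/\delta_k}\xi_{k,i}\,\rho(t/\delta_k-i).\tag{7}
$$
The $k$th term is at most $6N_k\eta_k/\delta_k=6\cdot4^{-k-2}$. Hence $\theta_\xi$ is continuous, nondecreasing and takes values in $[1,2]$, so (A1) and (A2) hold.

Fix $n\in B_{N_k}$ and drop the index $k$. Let $i^*$ be the smallest $i$ such that
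$$
\Lambda_\xi(i\delta)\ge T-\log T+2\delta,
$$
and let $t_0=i^*\delta$. Since $\Lambda_\xi(t)\ge t$, we have $t_0\le T+3\delta\le5N$. Define $\xi'$ by switching $\xi_{k,i^*}$. This changes neither $\Lambda_\xi$ on $[0,t_0]$ nor $i^*$, so $\xi\mapsto\xi'$ is a measure preserving involution.

By (A4), $\ell_n$ is increasing. For both laws, therefore,
$$
\Lambda(t_0+2\delta)\le T-\log T+8\delta\le T-\log T+\ell_n=\log(1/\beta_n).
$$
Beyond $t_0+2\delta$, the two cumulative hazards differ by at least $\eta\delta=w(N)$. Their slopes are at most $2$, which proves the first part of (6).

Say $\theta_{\xi'}\ge\theta_\xi$. A variable with hazard $\theta_{\xi'}$ is the minimum of two independent variables with hazards $\theta_\xi$ and $\theta_{\xi'}-\theta_\xi$. This coupling gives
$$
n\,\mathrm{TV}\le n\int_{t_0}^\infty(\theta_{\xi'}-\theta_\xi)e^{-\Lambda_{\xi'}}\le n\eta e^{-\Lambda_\xi(t_0)}\le\eta Te^{-2\delta}\le2\delta e^{-2\delta}\le1/e,
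$$
where we used $\eta T\le2D^2(N)/\delta\le2\delta$. Thus $e_n\ge1/4$ on $B_{N_k}$, contradicting (5).

*Necessity of (3).* Suppose that (2) holds and (3) fails. Since $S_M$ decreases with $M$, there are $c_0>0$ and real numbers $N_k$ such that
$$
N_{k+1}>64N_k,\qquad2^{k+7}D(N_k)\le N_k,\qquad S_{2^{k+7}}(N_k)\ge c_0w(N_k).
$$

We first construct the $k$th perturbation, writing $N=N_k$ and $w=w(N_k)$. Let $\delta_j=2^{j+k+3}D(N)$ and $r_j=H(16\delta_j)$ for $j=0,\dots,m$, where $m$ is here the largest integer with $16\delta_m\le N$. Put $r_{m+1}=0$. Splitting the integral into the ranges $[16\delta_j,32\delta_j]$ gives $c_0^2w^2\le384\sum_j\delta_j^2r_j^2$. Moreover,
$$
\delta_jr_j=\delta_j(r_j-r_{j+1})+\tfrac12\delta_{j+1}r_{j+1}.
$$
By the triangle inequality, the Euclidean norm of $(\delta_j(r_j-r_{j+1}))_j$ is thus at least $c_0w/40$. Choose $0<\chi\le40/c_0$ so that the numbers $a_j=\chi\delta_j(r_j-r_{j+1})$ satisfy $\sum_ja_j^2=w^2$.

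Let $p_j(z)$ be $\chi$ times the length of $[r_{j+1},r_j]\cap[d(x,z),\infty)$. Then $p_j(z)=0$ if $d(x,z)\ge r_j$, and
$$
0\le\delta_jp_j(z)\le\delta_jp_j(x)=a_j,\qquad\sum_j|p_j(z)-p_j(z')|\le\chi\, d(z,z').
$$
Let $b(u)=\cos^2(\pi u/2)\mathbf 1\{|u|\le1\}$. At each point, at most two integer translates of $b$ are nonzero, and they add up to one. For $\xi_{k,j,i}\in\{-1,1\}$, define
$$
\Pi_k(t|z)=\sum_{j=0}^m\delta_jp_j(z)\sum_{i:\,N/8\le i\delta_j\le3N}\xi_{k,j,i}\,b(t/\delta_j-i).
$$
This function vanishes outside $I_k=[N_k/16,4N_k]$, and the intervals $I_k$ are disjoint. Its derivative in $t$ is $\pi\chi$-Lipschitz in $z$. This derivative is also Lipschitz in $t$, with constant at most
$$
\pi^2\sum_j\frac{a_j}{\delta_j^2}\le\frac{4\pi^2w}{3\delta_0^2}\le\frac{4^{-k-1}}{N}.
$$

Now let $\theta_*$ be continuous, with $\theta_*(0)=1$, slope $4^{-k-1}/N_k$ on each $I_k$, and slope zero elsewhere. Put
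$$
\Lambda_*(t)=\int_0^t\theta_*,\qquad\Lambda_\xi(t|z)=\Lambda_*(t)+\sum_{k\ge1}\Pi_k(t|z).
$$
Each $\theta_\xi(.|z)$ is continuous and nondecreasing, and agrees with $\theta_*$ outside the $I_k$. It therefore takes values in $[1,4/3]$ and tends to $\theta_*(\infty)$. Thus (A1) and (A2) hold, with $c\equiv1$, $\gamma\equiv1/\theta_*(\infty)$ and $\kappa=40\pi/c_0$.

Let $k$ be large, let $n\in B_N$, and put $t_n=\Lambda_*^{-1}(\log(1/\beta_n))$. By (2), $\log(1/\beta_n)\sim T$, so $t_n\in[N/2,5N/2]$. Every pair $(j,i)$ with $|t_n/\delta_j-i|<1$ then occurs in $\Pi_k$. Define $\xi'$ by reversing all the corresponding signs.

The Rademacher sum $Z=\Pi_k(t_n|x)$ satisfies $\mathbb EZ^2\ge w^2/2$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality, $|Z|\ge w/2$ with probability at least $1/12$. Moreover,
$$
\Lambda_\xi(t_n|x)=\log(1/\beta_n)+Z,\qquad\Lambda_{\xi'}(t_n|x)=\log(1/\beta_n)-Z .
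$$
The two log-quantiles lie on opposite sides of $t_n$, each at distance at least $|Z|/2$. The first part of (6) therefore holds with probability at least $1/12$.

The two conditional densities of $\log Y$ agree outside
$$
\mathcal R=\bigcup_j\{(z,t):d(x,z)<r_j,\ t>t_n-2\delta_j\}.
$$
By definition of $H$, $\mathbb P(d(x,X)<r_j)\le e^{-16\delta_j}$. Conditions (2) and (A4) imply $\log N=O(D(N))$, so $|\Pi_k|\le\sum_ja_j\le\sqrt{m+1}\le\delta_0$ for large $k$. Hence $\Lambda_\xi(t_n-2\delta_j|z)\ge\log(1/\beta_n)-5\delta_j$, and
$$
n\,\mathrm{TV}\le n\,\mathbb P_\xi(\mathcal R)\le n\beta_n\sum_je^{-11\delta_j}\to0
$$
uniformly on the block. Thus $e_n\ge1/48$ on $B_{N_k}$ for large $k$, contradicting (5). ∎

**Proof of Theorem 3.** Write $w=w(N)$ and $D=D(N)$, so that $w=D^2/N$ and $w/2\le w(T)\le w$. By (2) and (A4),
$$
\log N=O(D),\qquad\log(1/\beta_n)=T+O(D).
$$
Take $M\ge M_0$ so large that eventually $D_0\ge8\log N$. Since $H$ is nonincreasing,
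$$
\sum_{j=0}^mD_j^2h_j^2\le\tfrac83S_M^2(N)=o(w^2).\tag{8}
$$
Using $D_j=2^jD_0$ and $D_m>N/64$, it follows that
$$
\sum_jh_j=o(D/N),\qquad Nh_m=o(w).\tag{9}
$$

Apply Lemma 3(ii) to each ball, with $k=e^{D_j}$. With probability tending to one, for all $j\le m$,
$$
|\hat\Lambda_{h_j}(t)-\Lambda_{h_j}(t)|\le4N^{-2}\quad\text{whenever }t\ge0\text{ and }\Lambda_{h_j}(t)\le T-2D_j .\tag{10}
$$
We work on this event, with $n$ in the set $\mathcal N$ of Lemma 2. All remainders below have deterministic bounds. Put $f_j=\Lambda_{h_j}-\Lambda$.

*Step 1: the extrapolation error.* By (10) and the continuity of $\Lambda_{h_0}$,
$$
\Lambda_{h_0}(\hat t)=T-3D_0+O(N^{-2}),\qquad\Lambda_{h_0}(\hat t')=T-3D_0+1+O(N^{-2}).
$$
Lemma 3(i) and (9) show that $\hat t,\hat t'\sim\gamma T$, and that $f_j=o(D)$ on $[0,\hat t']$, uniformly in $j$. In particular, $\Lambda(\hat t)$ and $\Lambda(\hat t')$ are both $T-3D_0+o(D)$. Subtracting the two displayed equations gives
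$$
1+O(N^{-2})=\hat\gamma\{\theta(\tilde t)+O(h_0)\}\quad\text{for some }\tilde t\in[\hat t,\hat t'].
$$
By Lemma 2, $U'(s)=U'(T)+o(D/N)$ for $s=T+O(D)$. Hence $\hat\gamma=U'(T)+o(D/N)$, and
$$
\log q(\beta_n|x)=\hat t+\hat\gamma\{\log(1/\beta_n)-\Lambda(\hat t)\}+o(w).
$$
Since $\Lambda(\hat t)=\log(1/\alpha_n)-f_0(\hat t)+O(N^{-2})$, we obtain
$$
\log\frac{\hat q_n^{\rm C}}{q(\beta_n|x)}=\hat\gamma\{\hat\Delta-f_0(\hat t)\}+o(w).\tag{11}
$$

*Step 2: the correction.* As $\hat\gamma\to\gamma$, eventually $\hat g$ belongs to the set $\mathcal G$ of powers of two in $[\gamma,2\gamma]$. This set has at most two elements. We have $\hat t-6\hat gD_m\ge\gamma N/2$, and eventually $\theta\ge2/(3\gamma)$ on $[\gamma N/2,\infty)$. For $i\in\{j-1,j\}$, it follows that
$$
\Lambda_{h_i}(\hat t-3\hat gD_j)\le T-3D_0+o(D)-2D_j\le T-2D_i .
$$
So (10) applies to every term of $\hat\Delta$. Let $G_j=f_{j-1}-f_j$, which is $2\kappa h_{j-1}$-Lipschitz, and define
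$$
R_g(t)=\sum_{j=1}^m\{G_j(t)-2G_j(t-3gD_j)+G_j(t-6gD_j)\}.
$$
Since $f_0=f_m+\sum_jG_j$,
$$
f_0(\hat t)-\hat\Delta=R_{\hat g}(\hat t)+O(Nh_m+mN^{-2})=R_{\hat g}(\hat t)+o(w).
$$
By (9), $R_g$ has Lipschitz constant $o(D/N)$. Also $\hat t=U(T)+O(D)$. Therefore
$$
|f_0(\hat t)-\hat\Delta|\le\max_{g\in\mathcal G}|R_g(U(T))|+o(w).\tag{12}
$$

*Step 3: averaging over $n$.* The function $R_g$ is nonrandom and is the same for all $n\in B_N$. Its Lipschitz bound allows the block average to be compared with an integral. Changing variables by $t=U(s)$, then using Lemma 4 and (8), we get
$$
\langle R_g^2(U(\log n))\rangle_N\le\frac CN\int_{\gamma N/2}^{3\gamma N}R_g^2(t)\,dt+o(w^2)\le C'\sum_{j=1}^mD_j^2h_{j-1}^2+o(w^2)=o(w^2).
$$
By Lemma 1, $R_g(U(\log n))=o(w)$ for almost all $n$, for each $g\in\mathcal G$. Together with (11) and (12), this proves the theorem. ∎

**Proof of Corollary 1.** For $w\equiv1$, condition (2) is the stated condition on $\beta_n$. Let $I(t)=\int_{\sqrt t}^tsH^2(s)\,ds$. For fixed $M\ge1$ and large $t$,
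$$
S_M^2(t)\le I(t)\le S_M^2(t)+S_M^2(t^{2/3}).
$$
Hence (3) and the design condition of Theorem 3 are both equivalent to $I(t)\to0$.

Let $\psi=-\log\varphi_x$ and $\tilde I(h)=\int_{h^2}^hr\psi^2(r)\,dr$. The inequalities $r<H(s)$ and $s<\psi(r)$ define the same region of $(0,\infty)^2$. Give this region the measure $2sr\,ds\,dr$. Then $I(t)$ is the mass of its part $\sqrt t\le s\le t$, and $\tilde I(h)$ is the mass of its part $h^2\le r\le h$.

If $\tilde I(h)\to0$, then $r\psi(r)\to0$ by monotonicity. For large $t$, points of the region with $s\ge\sqrt t$ thus have $r<t^{-1/2}$. Splitting at $r=t^{-2}$ and $r=t^{-1}$ gives
$$
I(t)\le t^{-2}+\tilde I(t^{-1})+\tilde I(t^{-1/2})\to0 .
$$
Conversely, if $I(t)\to0$, then $sH(s)\to0$. For small $h$, points with $r\ge h^2$ thus have $s<h^{-2}$. Splitting at $s=h^{-1/2}$ and $s=h^{-1}$ gives $\tilde I(h)\le h+I(h^{-1})+I(h^{-2})\to0$. ∎

**Proof of Corollary 2.** (i) Necessity follows from Theorem 2. Conversely, (2) implies $\ell_n=O(\sqrt T)$. The stated tuning gives $T^2\le n\alpha_n=O(T^{2+3p})$. Hence the conditions preceding (1) hold, and $v_n=O(\ell_n)=o(T)$. By (4), the logarithmic error is $O_P(\ell_n/T)+O(\omega_n\ell_n^2/T)$, which is $o_P(\ell_n^2/T)$ along $\mathcal N$.

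(ii) Here $H(s)\asymp s^{-1/a}$. For each fixed $M$, therefore,
$$
S_M(t)/w(t)\asymp(w_a(t)/w(t))^{(1+a)/(2a)} .
$$
Moreover, (2) holds when $w\ge w_a$. Apply Theorems 2 and 3. ∎

**Proof of Proposition 1.** Take $w\equiv1$, $\delta_k=2^{k+2}$ and $\eta_k=1/\delta_k$. Choose $n_k$ such that
$$
N_k=\log n_k\ge\delta_k,\qquad-\log(n_k\beta_{n_k})\ge8\delta_k,\qquad n_{k+1}\ge1/\beta_{n_k}.
$$

(i) For $\xi_k\in\{0,1\}$, let $\theta_\xi(t)=1+\sum_k\eta_k\xi_k\,\rho((t-t_k)/\delta_k)$, where $t_k$ is defined recursively by $\Lambda_\xi(t_k)=N_k+2\delta_k$. Then $t_k$ depends only on $\xi_1,\dots,\xi_{k-1}$. Switching $\xi_k$ changes the law only beyond $t_k$, so $n_k\mathrm{TV}\le e^{-2\delta_k}$. The log-quantile of order $\beta_{n_k}$ lies in $[t_k+2\delta_k,t_{k+1}]$ and moves by at least $1/2$. Thus $e_{n_k}\ge1/4$ for all $k$. By dominated convergence, the estimator is inconsistent for some $\xi$.

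(ii) In (7), replace $\rho(u)$ by $\max(0,1-|u-1|)$. Then $\theta_\xi$ is continuous, takes values in $[1,2]$ and tends to $1$. Define $i^*$ with the threshold $T+2\delta$. Switching $\xi_{k,i^*}$ again moves the log-quantile by at least $1/2$, while $n\,\mathrm{TV}\le e^{-2\delta}$. Hence $e_n\ge1/4$ on $B_{N_k}$, contradicting (5). ∎

## References

C. Albert, A. Dutfoy and S. Girard. Asymptotic behavior of the extrapolation error associated with the estimation of extreme quantiles. *Extremes*, 23:349–380, 2020.

A. Antos, L. Györfi and M. Kohler. Lower bounds on the rate of convergence of nonparametric regression estimates. *Journal of Statistical Planning and Inference*, 83:91–100, 2000.

D.H. Bailey. *Sequential schemes for classifying and predicting ergodic processes*. PhD thesis, Stanford University, 1976.

S. Boucheron and M. Thomas. Tail index estimation, concentration and adaptivity. *Electronic Journal of Statistics*, 9:2751–2792, 2015.

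A. Daouia, L. Gardes and S. Girard. On kernel smoothing for extremal quantile regression. *Bernoulli*, 19:2557–2589, 2013.

H. Drees. Minimax risk bounds in extreme value theory. *The Annals of Statistics*, 29:266–294, 2001.

L. Gardes and S. Girard. Functional kernel estimators of conditional extreme quantiles. *Second International Workshop on Functional and Operatorial Statistics*, Santander, 2011. arXiv:1212.1076.

L. Gardes and S. Girard. Functional kernel estimators of large conditional quantiles. *Electronic Journal of Statistics*, 6:1715–1744, 2012. arXiv:1107.2261.

L. Gardes and G. Stupfler. An integrated functional Weissman estimator for conditional extreme quantiles. *REVSTAT*, 17:109–144, 2019.

I. Grama and V. Spokoiny. Statistics of extremes by oracle estimation. *The Annals of Statistics*, 36:1619–1648, 2008.

P. Hall and A.H. Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. *The Annals of Statistics*, 12:1079–1084, 1984.

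W.V. Li and Q.-M. Shao. Gaussian processes: inequalities, small ball probabilities and applications. *Handbook of Statistics*, 19:533–597, 2001.

A. Mas. Lower bound in regression for functional data by representation of small ball probabilities. *Electronic Journal of Statistics*, 6:1745–1778, 2012.

S.Y. Novak. Lower bounds to the accuracy of inference on heavy tails. *Bernoulli*, 20:979–989, 2014.

C. de Valk. Approximation of high quantiles from intermediate quantiles. *Extremes*, 19:661–686, 2016.

I. Weissman. Estimation of parameters and large quantiles based on the $k$ largest observations. *Journal of the American Statistical Association*, 73:812–815, 1978.
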